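\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\id{{\rm I}}
\def\sT{{\sf T}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\normal{{\sf N}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\Tr{{\sf Tr}}
\def\conv{{\rm conv}}
\def\Ball{{\sf Ball}}
\def\hth{\hat{\theta}}
\def\ropt{r^{\rm opt}}
\def\cX{{\cal X}}
\def\cK{{\cal K}}
\def\cF{{\cal F}}
\def\cH{{\cal H}}
\def\cT{{\cal T}}
\def\oV{\overline{V}}
\def\Walk{{\sc SignedWalk}}
\newcommand\norm[1]{\lVert{#1}\rVert}

\begin{document}

\title{Constant-Optimal Policies for Linear Bandits\\ with an Arbitrary Set of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommendation system must serve the user who leaves after ten ratings as well as the one who stays for ten thousand, without knowing which of the two it faces. For linear bandits with a Gaussian prior, Deshpande and Montanari therefore asked for a single policy whose reward and regret are both within a constant factor of the optimum at all times, and whose recommendations improve almost monotonically. They obtained the reward guarantee for short horizons and for arms whose convex hull contains a ball of constant radius.

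We prove that the three properties can be achieved together for every compact set of arms, in every dimension. The constants depend only on a lower bound on the noise-to-signal ratio, and such a bound is necessary. The main step is a law of diminishing returns for Gaussian bandits with arbitrary correlations: multiplying the number of adaptive observations by $L$ multiplies their value by at most $O(L)$. We prove it by simulating any policy exactly while consulting the user only on a small fraction of its steps. We also give an efficient policy showing that, among all sets of arms with a given mean width, the ball has the smallest optimal reward up to a constant. This determines exactly which sets obey the $t^{3/2}$ law of the data poor regime.
\end{abstract}

\section{Introduction}

A recommendation system learns the tastes of a user from her reactions to the items it proposes. Each recommendation is both a service and an experiment, and the right balance between the two depends on how long the user will stay. Since this is not known in advance, one would like a policy that does well for all horizons at once.

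We study this question in the model of Deshpande and Montanari \cite{DM13}. Items are described by feature vectors in a compact set $\cX\subseteq\reals^p$, the set of arms, and the user by an unknown vector $\theta\in\reals^p$. At time $t$ the system selects $x_t\in\cX$ on the basis of the past, possibly at random, and receives the rating
\begin{align}
y_t=\<x_t,\theta\>+z_t\,,\qquad \theta\sim\normal(0,\id_p/p)\,,\quad z_t\sim\normal(0,\Delta/p)\,.\label{eq:model}
\end{align}
Here $\theta,z_1,z_2,\dots$ are independent. The arms have norm at most $1$, and $\Delta>0$ is the noise-to-signal ratio. The expected reward at time $t$ is $r_t\equiv\E\<x_t,\theta\>$, and the cumulative reward is $R_t\equiv r_1+\dots+r_t$. A system that knew $\theta$ would earn $\ropt\equiv\E\max_{x\in\cX}\<x,\theta\>$ per round. We write $R_t^*$ for the largest value of $R_t$ over all policies, including those designed for this particular $t$.

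In \cite{DM13} a policy is called good if it has the following properties.
\begin{enumerate}
\item \emph{Constant-optimal reward:} $R_t\ge R_t^*/C$ for all $t$.
\item \emph{Constant-optimal regret:} $t\ropt-R_t\le C\,(t\ropt-R_t^*)$ for all $t$.
\item \emph{Approximate monotonicity:} $\P\{\<x_s,\theta\>\ge c_1r_t\}\ge c_2$ for all $t\le s$, ideally with $c_1$ and $c_2$ near $1$.
\end{enumerate}
The first property is the demanding one in the data poor regime, where $R_t^*$ is a small fraction of $t\ropt$ and regret bounds carry no information. It is established in \cite{DM13} for $t\le p\Delta$, with $R_t^*$ of order $t^{3/2}(p\Delta)^{-1/2}$, under two geometric assumptions. One of them is that the convex hull of $\cX$ contains a ball of constant radius. This requires exponentially many items, and it fails even for the hypercube. The second property is obtained there for the unit ball, up to a small power of $t$. The third is left open.

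For a general $\cX$ it is not clear that a good policy exists, whatever the computing power. Correlated observations can be complementary, in the sense that a long sequence of experiments is worthless until it is nearly complete. If there are several such sequences, of different lengths and values, the system has to bet on the horizon from its first step. We will see that this does happen when the noise is very small.

Our aim is to show that this is the only obstacle. When $\Delta$ is bounded away from zero, which is also the regime in which the bounds of \cite{DM13} match, every set of arms admits a good policy.

Section \ref{sec:results} states the results and Section \ref{sec:rel} compares them with earlier work. Section \ref{sec:sharp} describes two respects in which they cannot be improved. The three theorems are proved in Sections \ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3}.

\section{Main results}\label{sec:results}

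We write $\Ball(\rho)$ for the centered Euclidean ball of radius $\rho$. Throughout, $\cX$ is an arbitrary nonempty compact subset of $\Ball(1)$. The isotropy of the prior is no restriction. A centered Gaussian prior with covariance $S$ and noise variance $\sigma^2$ reduces to \eqref{eq:model} by a linear change of variables, with $\Delta=\sigma^2/\max_{x\in\cX}x^\sT Sx$. In particular the model contains every centered Gaussian process bandit on a finite domain.

An \emph{$n$-step search} obtains at most $n$ ratings, of adaptively chosen arms, and then names an arm $X\in\cX$. Its value is $\E\<X,\theta\>$. Let $V(n)$ be the largest value of an $n$-step search. Thus $V$ is nondecreasing, $V(0)=0$, $V(n)\le\ropt$, and every policy has $r_t\le V(t-1)$.

\begin{theorem}\label{thm:good}
There is an absolute constant $c_0>0$, and for each $\Delta_0>0$ and $\eps\in(0,1/2]$ there is a constant $C=C(\Delta_0,\eps)$, such that the following holds. For every $p$, every $\cX$ and every $\Delta\ge\Delta_0$, there is a single policy such that, for all $1\le t\le s$:
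\begin{enumerate}
\item $r_t\ge V(t-1)/C$, and hence $R_t\ge R_t^*/C$;
\item $t\ropt-R_t\le C\,(t\ropt-R_t^*)$;
\item $\P\{\<x_s,\theta\>\ge r_t/4\}\ge c_0$, and
\begin{align*}
\P\Big\{\<x_s,\theta\>\ge(1-\eps)\,r_t-\sqrt{3/(\eps p)}\Big\}\ge1-\eps\,.
\end{align*}
\end{enumerate}
\end{theorem}

The first point is stronger than constant-optimal reward, since it holds round by round. The last one allows $c_1$ and $c_2$ arbitrarily close to $1$ as soon as $r_t$ is large compared with $p^{-1/2}$, the prior standard deviation of a unit arm.

The theorem rests on an inequality for $V$. Let $\cK\equiv\conv(\cX\cup-\cX)$. Define $\oV(n)\ge V(n)$ like $V(n)$, except that the search may ask for the rating of any vector in $\cK$.

\begin{theorem}[Diminishing returns]\label{thm:dim}
Let $\Lambda(\Delta)\equiv10^4\max(1,\Delta^{-1/2})$. For every $\cX$ and all $1\le n\le N$,
\begin{align*}
\frac{V(N)}{N}\le\frac{\oV(N)}{N}\le\Lambda(\Delta)\,\frac{V(n)}{n}\,.
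\end{align*}
\end{theorem}

Thus optimizing a Gaussian process from noisy samples has no all-or-nothing threshold. A fixed fraction of the budget always secures a fixed fraction of the value. For $\Delta\ge\Delta_0$ and $t\ge2$, the two theorems give $c(\Delta_0)\,t\oV(t)\le R_t^*\le t\oV(t)$. Hence, up to constants, the optimal reward is that of exploring first and exploiting afterwards, and it depends on $\cX$ only through its convex hull.

To understand Theorem \ref{thm:dim}, consider a fictitious user $\theta'=\lambda\theta+\sqrt{1-\lambda^2}\,\xi$, where $\xi$ is drawn by the system and $\lambda$ is of order $n/N$. An arm that is good for $\theta'$ should be about $\lambda$ times as good for $\theta$. Since the system knows $\xi$, it knows much more about $\theta'$ than a search starting from the prior. It can use this surplus of information to answer the queries of an $N$-step search, and consult the real user only to replenish the surplus. Answers obtained in this way have the right distribution, but may lead the search to an arm that is merely good for $\xi$. A sparse random correction removes this bias exactly.

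The policy of Theorem \ref{thm:good} is assembled from solutions of dynamic programs. We do not claim that it can be computed efficiently, nor do we have a closed formula for $V$ in general. Our last result gives an explicit bound and an efficient policy, again for every $\cX$. Let $x(u)$ be a measurable choice of a maximizer of $\<x,u\>$ over $\cX$. The search \Walk\ is given in Algorithm \ref{alg:walk}, where $\hth_s$ and $\Sigma_s$ are the posterior mean and covariance given its first $s$ ratings. Each step takes one linear maximization and $O(p^2)$ further operations.

\begin{algorithm}
\caption{\Walk$(n)$}\label{alg:walk}
\begin{algorithmic}[1]
\State Set $G_0=0$. Choose the mode, \emph{guided} or \emph{blind}, by a fair coin.
\For{$s=1,\dots,n$}
\State Draw $g_s\sim\normal(0,\id_p)$. Play $x_s=x(G_{s-1}+\sqrt{n-s+1}\,g_s)$ and observe $y_s$.
\State Draw $\zeta_s\sim\normal(0,\,1/p-x_s^\sT\Sigma_{s-1}x_s)$.
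\State If guided, let $\chi_s={\rm sign}(y_s-\<x_s,\hth_{s-1}\>+\zeta_s)$. If blind, let $\chi_s$ be a random sign.
\State Set $G_s=G_{s-1}+\chi_sg_s$.
\EndFor
\State Name the arm $x(\hth_n)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ball}
Consider the policy that, for $n=1,2,4,\dots$ in turn, runs \Walk$(n)$ and then plays the named arm $n$ times. For every $\cX$, every $\Delta>0$ and all $t\ge2$,
\begin{align*}
R_t\ge\frac{t\,\varphi(t)}{500}\,,\qquad\mbox{where}\quad\varphi(t)\equiv\ropt\min\Big\{1,\ \ropt\sqrt{\frac{t}{p(1+\Delta)}}\Big\}\,.
\end{align*}
If $\cX=\Ball(\rho)$ and $\Delta\ge1$, then $R_t^*\le3\,t\,\varphi(t)$.
\end{theorem}

The quantity $\ropt$ is a normalized mean width of $\cX$. So for $\Delta\ge1$ the ball is, up to an absolute constant, the worst set of arms with a given mean width. The theorem also settles the scope of the law found in \cite{DM13}. For $\Delta\ge1$, the reward $R_t^*$ is of order $t^{3/2}(p\Delta)^{-1/2}$ on the whole range $2\le t\le p\Delta$ if and only if $\ropt$ is bounded away from zero. Indeed, the upper bound of \cite{DM13} holds for all $\cX$, and necessity follows from $R_t^*\le t\ropt$ at $t=\lfloor p\Delta\rfloor$. The hypercube $\{\pm p^{-1/2}\}^p$, for instance, has $\ropt=\sqrt{2/\pi}$.

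\section{Related work}\label{sec:rel}

Most of the theory of linear bandits concerns regret. Policies based on confidence bounds or on phased exploration are analyzed in \cite{DHK08,RT10,AYPS11}, posterior sampling in \cite{RV14}, and Gaussian process priors in \cite{SKKS10}. For the model \eqref{eq:model}, Zhu, Duchi and Van Roy \cite{ZDV26} bound the regret of Thompson sampling by $\sqrt{pt\Delta}+p$, up to logarithms. Bounds of this type do not compare a policy with the best one for the given $\cX$, and they give no lower bound on the reward when $t\le p\Delta$.

In the data poor regime, Singhvi, Zou and Bhattacharjee \cite{SZB26} compute the exact limit of the optimal regret when each round offers a fixed number of fresh Gaussian arms. There, the amount learned does not depend on the policy to first order. With a fixed set of arms the choice of experiments matters greatly. See \cite{MXJ26} for the role of adaptivity in best arm identification, and \cite{RHJR23} for the initial phase of nonlinear bandits.

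The closest precedent for Theorem \ref{thm:good} concerns independent arms. Building on \cite{GM07}, Goel, Khanna and Null \cite{GKN09} gave an index policy that does not know the horizon and has constant-optimal reward. Their policy is efficient and allows general priors, but its analysis relies on independence. Diminishing returns are often imposed as a hypothesis, as in adaptive submodularity \cite{GK11}. The value of information need not be concave, even for independent Gaussian arms \cite{RS84,FP10}. We know of no earlier bound like Theorem \ref{thm:dim} for correlated arms.

Our proofs borrow several ideas. Producing a less precise Gaussian experiment from a more precise one is classical \cite{HT74}. The correction in \eqref{eq:answer} has the form of a doubly robust estimator \cite{DLL11}. Controlling a matrix by a barrier potential while rows are selected online comes from spectral sparsification \cite{BSS12,CMP16}. Doubling on the optimal cost, in Lemma \ref{lem:B}, is a standard device of competitive analysis \cite{CK06}. The perturbations in \Walk\ resemble the random playouts and Gaussian smoothing of online learning \cite{RSS12,ALST14}.

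\section{On the noise level and the rate of growth}\label{sec:sharp}

The statements of this section are proved in Appendix \ref{app}. The first shows that the lower bound on $\Delta$ cannot be removed from Theorem \ref{thm:good}, even if one asks only for constant-optimal reward.

\begin{proposition}\label{prop:noise}
For every $c>0$ there is a finite set of arms such that, for all sufficiently small $\Delta>0$, every policy has $R_t<c\,R_t^*$ for some $t$.
\end{proposition}

On the ball $V(n)$ grows like $\sqrt n$, and one might expect Theorem \ref{thm:dim} to hold with the factor $\sqrt{N/n}$. In fact the factor $N/n$ is the right one.

\begin{proposition}\label{prop:linear}
Let $\Delta=1$. For every integer $L\ge1$ there are a finite set of arms and an $n$ with $V(Ln)\ge LV(n)/2>0$.
\end{proposition}

\section{Proof of Theorem \ref{thm:good}}\label{sec:p1}

In this section we deduce Theorem \ref{thm:good} from Theorem \ref{thm:dim}, whose proof is independent of it. In all the proofs we multiply $\theta$, the ratings and the rewards by $\sqrt p$, keeping the same symbols. Thus $\theta\sim\normal(0,\id)$ and $z_t\sim\normal(0,\Delta)$. We set
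\begin{align*}
h(u)\equiv\max_{x\in\cX}\<x,u\>\,,\qquad w\equiv\E h(\theta)\,,
\end{align*}
so that $w$ is the rescaled $\ropt$. The letter $g$ denotes an independent standard Gaussian vector.

Let $\cF_s$ be generated by the first $s$ rounds, including the randomization used in them. The posterior given $\cF_s$ is $\normal(\hth_s,\Sigma_s)$, where
\begin{align}
\hth_s=\sum_{\ell\le s}\gamma_\ell\psi_\ell\,,\qquad\Sigma_s=\id-\sum_{\ell\le s}\psi_\ell\psi_\ell^\sT\,,\qquad\psi_\ell=\frac{\Sigma_{\ell-1}x_\ell}{(\Delta+x_\ell^\sT\Sigma_{\ell-1}x_\ell)^{1/2}}\,.\label{eq:post}
\end{align}
The normalized prediction error $\gamma_\ell$ is standard Gaussian and independent of $(\cF_{\ell-1},x_\ell)$. By compactness and backward induction, $V(n)$ and $R_t^*$ are attained by deterministic rules.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every $n$-step search has value in $[-V(n),V(n)]$.
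\item[(b)] If $\Sigma$ is the posterior covariance after any $n$ arms, then $\E_g h((\id-\Sigma)^{1/2}g)\le V(n)$. In particular $(x-x')^\sT(\id-\Sigma)(x-x')\le9V(n)^2$ for all $x,x'\in\conv(\cX)$.
\item[(c)] $V(n)\le w\sqrt{n/(n+\Delta)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Running a search on the negated ratings negates its value, which gives (a). The left side in (b) is the value of playing those $n$ arms nonadaptively and then maximizing the posterior mean. It is at least
\begin{align*}
\E_g\max\big\{\<x,(\id-\Sigma)^{1/2}g\>,\<x',(\id-\Sigma)^{1/2}g\>\big\}=\frac{\norm{(\id-\Sigma)^{1/2}(x-x')}}{\sqrt{2\pi}}\,.
\end{align*}
For (c), the rating of any arm can be generated from the vector $\theta+\sqrt\Delta\,g$. Given $n$ such vectors, the posterior mean has law $\normal(0,\frac{n}{n+\Delta}\id)$.
\end{proof}

If $w=0$ there is only one arm and the theorem is immediate, so assume $w>0$. Let $L_t^*\equiv tw-R_t^*$ be the optimal regret.

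\begin{lemma}\label{lem:B}
There is a deterministic policy ${\sf B}$ with regret at most $4L_t^*$ for all $t$.
\end{lemma}
\begin{proof}
The sequence $L_t^*$ is nondecreasing, and $L_1^*=w$. It is unbounded by Lemma \ref{lem:basic}(c). Let $T_j$ be the largest $t$ with $L_t^*\le2^jw$. Run optimal policies for the horizons $T_0,T_1,\dots$ in succession, each ignoring earlier data. For $t\le T_0$ the regret is at most $w$. For $T_{j-1}<t\le T_j$ it is at most $\sum_{i\le j}2^iw\le4L_t^*$.
\end{proof}

\subsection{The policy}

Let $\Lambda=\Lambda(\Delta_0)$, $K=\lceil3\Lambda/\eps\rceil$ and $\eta=\eps^2/10$. Write $V_k=V(2^k)$, and let $k_*\le\infty$ be the first $k\ge0$ with $V_k\ge(1-\eta)w$. The rounds after the first are cut into frames of length $K$. In each frame one round, chosen uniformly and independently, is the \emph{probing} round. Ratings from the other rounds of the frame are discarded.

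The \emph{first phase} consists of stages $0,1,\dots,k_*$. Stage $k$ runs an optimal $2^k$-step search from scratch, and the arm it names is called $X_k$. Stage $0$ is the first round. Stage $k\ge1$ lasts $2^k$ frames. Its search uses the probing rounds, and $X_{k-1}$ is played in all the other rounds. Stage $k$ ends no later than round $2^{k+1}K$.

In the \emph{second phase} the probing rounds run ${\sf B}$. The other rounds play the \emph{greedy} arm. This maximizes the posterior mean given the ratings of stage $k_*$ and those obtained by ${\sf B}$ in earlier frames. The expected regret of the greedy arm is at most that of $X_{k_*}$, hence at most $\eta w$. It is also at most that of the arm played by ${\sf B}$ in the current frame.

\subsection{Reward and regret}

Let round $t$ belong to stage $k\ge1$. Theorem \ref{thm:dim} gives $V_k\le2\Lambda V_{k-1}$. By Lemma \ref{lem:basic}(a),
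\begin{align}
|r_t-V_{k-1}|\le\frac{V_{k-1}+V_k}{K}\le\eps V_{k-1}\,.\label{eq:rt}
\end{align}
Applying Theorem \ref{thm:dim} again,
\begin{align*}
V(t-1)\le V(2^{k+1}K)\le4K\Lambda V_{k-1}\le8K\Lambda\,r_t\,.
\end{align*}
In the second phase $r_t\ge(1-1/K)(1-\eta)w-w/K\ge w/2$. Since also $r_1=V(0)=0$, point 1 follows.

The rewards $r_t$ are nonnegative, so the first phase contributes at most $w\min(t,2^{k_*+1}K)$ to the regret at time $t$. By the definition of $k_*$,
\begin{align*}
L_t^*\ge\sum_{\ell=1}^t\big(w-V(\ell-1)\big)\ge\eta w\min(t,2^{k_*-1})\,.
\end{align*}
This contribution is therefore at most $4KL_t^*/\eta$. The second phase contributes at most $K$ times the regret of ${\sf B}$ in $t$ steps, hence at most $4KL_t^*$. This proves point 2.

\subsection{Monotonicity}

We need to know that an optimal search does not owe its value to rare events.

\begin{lemma}\label{lem:conc}
Let $X$ be the arm named by the optimal $n$-step search given by backward induction. Then $\Var\<X,\theta\>\le1$, and $\P\{\<X,\theta\>\ge V(n)/2\}\ge c$ for an absolute constant $c>0$.
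\end{lemma}

Point 3 is clear for $s=1$, since $\<x_1,\theta\>$ is a centered Gaussian of variance at most $1$. Let $s$ belong to stage $k\ge1$. For $t\le s$, \eqref{eq:rt} gives $r_t\le(1+\eps)V_{k-1}$. Hence $r_t/4\le V_{k-1}/2$ and $(1-\eps)r_t\le V_{k-1}$. Round $s$ is a probing round with probability $1/K\le\eps/3$, independently of $(X_{k-1},\theta)$. Otherwise $x_s=X_{k-1}$. Both claims follow from Lemma \ref{lem:conc} and Chebyshev's inequality.

Now let $s$ belong to the second phase, and let $X$ be the greedy arm. The variable $h(\theta)-\<X,\theta\>$ is nonnegative, with mean at most $\eta w$. Put $\varrho=\max_{x\in\cX}\norm x$. The Gaussian Poincar\'e inequality gives $\Var\,h(\theta)\le\varrho^2\le1$. By the inequalities of Chebyshev and Markov,
\begin{align*}
\P\big\{\<X,\theta\><(1-\eps)w-\sqrt{3/\eps}\big\}\le\eps/3+\eta/\eps\le2\eps/3\,.
\end{align*}
Further, $\P\{h(\theta)\ge w/2\}\ge1/5$. This follows from Cantelli's inequality if $\varrho\le w$, and by considering an arm of norm $\varrho$ otherwise. So $\P\{\<X,\theta\>\ge w/4\}\ge1/5-4\eta\ge1/10$. Since $r_t\le w$ for all $t$, point 3 holds in this case too.\qed

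\subsection{Proof of Lemma \ref{lem:conc}}

Write $V=V(n)$. Let $U_s(m,\Sigma)$ be the optimal final value when the posterior after $s$ steps is $\normal(m,\Sigma)$. It is convex and Lipschitz in $m$. Along the optimal search, $U_s(\hth_s,\Sigma_s)$ is a martingale from $V$ to $Y\equiv h(\hth_n)$.

Let $\bar x_s=\E(X|\cF_s)$. If the mean at step $s$ is shifted by $u$, one may keep all later decisions unchanged as functions of $\gamma_{s+1},\dots,\gamma_n$. Therefore
\begin{align*}
U_s(\hth_s+u,\Sigma_s)\ge U_s(\hth_s,\Sigma_s)+\<\bar x_s,u\>\,.
\end{align*}
Fix $x_0\in\reals^p$. It follows that the derivative of $U_s(\hth_s,\Sigma_s)-\<x_0,\hth_s\>$ with respect to $\gamma_s$ is $\<\bar x_s-x_0,\psi_s\>$ almost everywhere. We apply the Gaussian Poincar\'e inequality to each martingale increment, then Jensen's inequality and \eqref{eq:post}:
\begin{align}
\Var\big(Y-\<x_0,\hth_n\>\big)\le\sum_{s=1}^n\E\<X-x_0,\psi_s\>^2=\E\big[(X-x_0)^\sT(\id-\Sigma_n)(X-x_0)\big]\,.\label{eq:var}
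\end{align}
Taking $x_0=0$ gives $\Var\<X,\theta\>=\Var\,Y+\E[X^\sT\Sigma_nX]\le1$.

For the second claim, let $x_0$ be the point of $\conv(\cX)$ of smallest norm, and $\rho=\norm{x_0}$. Given $\cF_n$, the variable $\<X,\theta\>$ is Gaussian with mean $Y$ and variance $\tau^2\equiv X^\sT\Sigma_nX$.

Suppose that $\rho\le100V$. By \eqref{eq:var} and Lemma \ref{lem:basic}(b), the standard deviation of $Y$ is at most $3V+\rho\le103V$. Cantelli's inequality bounds $\P\{Y\ge V/2\}$ from below by an absolute constant. Given $\cF_n$, we have $\<X,\theta\>\ge Y$ with probability at least $1/2$, and the claim follows.

Suppose now that $\rho>100V$, and let $\tau_0^2=x_0^\sT\Sigma_nx_0$. Since $\norm X\ge\rho$, Lemma \ref{lem:basic}(b) gives
\begin{align*}
\tau^2\ge\rho^2-\big(\norm{(\id-\Sigma_n)^{1/2}x_0}+3V\big)^2\ge\tau_0^2-6\rho V-9V^2\ge\tau_0^2-\rho^2/16\,.
\end{align*}
Hence $\tau\ge\tau_0-\rho/4$. Let $\zeta$ be an independent standard Gaussian. Then $W=Y+\tau\zeta$ has the law of $\<X,\theta\>$, and $W_0=\<x_0,\hth_n\>+\tau_0\zeta$ has law $\normal(0,\rho^2)$. Since $Y\ge\<x_0,\hth_n\>$, we have $W\ge\rho/2\ge V/2$ on the event $\{W_0\ge\rho,\ 0\le\zeta\le2\}$. As $W_0$ is nondecreasing in $\zeta$, this event has probability at least $\frac12\P\{W_0\ge\rho\}-\P\{\zeta>2\}\ge0.05$.\qed

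\section{Proof of Theorem \ref{thm:dim}}\label{sec:p2}

Given $\lambda\in(0,1)$, the system draws $\xi\sim\normal(0,\id)$, and we define
\begin{align*}
\theta'=\lambda\theta+\sqrt{1-\lambda^2}\,\xi\sim\normal(0,\id)\,.
\end{align*}
A rating of $x\in\cX$ is also, after a change of sign, a rating of $-x$. From a real rating $y$ of $x\in\cX\cup-\cX$ the system can compute
\begin{align}
o=\lambda y+\sqrt{1-\lambda^2}\,\<x,\xi\>=\<x,\theta'\>+\nu\,,\qquad\nu\sim\normal(0,\lambda^2\Delta)\,.\label{eq:o}
\end{align}
We call this \emph{consulting} $x$.

This already reduces the theorem to $\Delta\ge1$. Indeed, indicate the noise level by a subscript and let $\Delta<1$. With $\lambda=\sqrt\Delta$, ratings of $\theta$ at noise level $1$ become ratings of $\theta'$ at noise level $\Delta$. Since $\E(\theta|\theta')=\lambda\theta'$, we get $\oV_\Delta(N)\le\Delta^{-1/2}\oV_1(N)$. Clearly also $V_1(n)\le V_\Delta(n)$. From now on $\Delta\ge1$.

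\begin{lemma}[Simulation]\label{lem:sim}
Let $q\in(0,1]$ and $\lambda=q/6$. Let ${\sf A}$ be a deterministic $N$-step search with queries $a_1,\dots,a_N\in\cK$. The system can answer these queries by numbers $y_s'=\<a_s,\theta'\>+z_s'$ in such a way that:
\begin{enumerate}
\item[(a)] it uses at most $2B+qN/3$ real ratings, where $B\sim{\rm Binomial}(N,q)$ is drawn in advance;
\item[(b)] $\theta',z_1',\dots,z_N'$ are independent, and $z_s'\sim\normal(0,\Delta)$;
\item[(c)] $\E(\theta\,|\,\theta',z_1',\dots,z_N')=\lambda\theta'$.
\end{enumerate}
\end{lemma}

\subsection{From the simulation to the theorem}

By (b) and (c), the arm named by ${\sf A}$ in the simulation earns, on the real user, exactly $\lambda$ times the value of ${\sf A}$. Conditionally on $B$, the whole procedure is a $Q$-step search, where $Q=\lfloor2B+qN/3\rfloor$. Hence
\begin{align}
\frac q6\,\oV(N)\le\E V(Q)\,.\label{eq:EQ}
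\end{align}
Fix $n\ge2$ and let $A=\sup_{m\ge n}\oV(m)/m$, which is finite because $\oV\le w$. For $N\ge n$ take $q=\alpha n/N$, with $\alpha=1/180$. If $Q>n$, then $2B\ge n+1-\alpha n/3$. This implies $B-1\ge n/5$ and $Q\le3B$. Therefore
\begin{align*}
\E[Q;\,Q>n]\le\frac{15}{n}\,\E[B(B-1)]\le15\alpha^2n=\frac{\alpha n}{12}\,.
\end{align*}
Since $V(Q)\le V(n)+AQ\,{\bf1}\{Q>n\}$, inequality \eqref{eq:EQ} yields
\begin{align*}
\frac{\alpha n}{6}\,\frac{\oV(N)}{N}\le V(n)+\frac{\alpha n}{12}\,A\,.
\end{align*}
Taking the supremum over $N\ge n$ gives $A\le2160\,V(n)/n$.

It remains to treat $n=1$. Consider the seminorm $|u|_*=\E h(\gamma u)$, with $\gamma\sim\normal(0,1)$, and let $M=\max_{x\in\cX}|x|_*$. By \eqref{eq:post}, $V(1)\ge M/\sqrt{2\Delta}$. In a two-step search, $\Sigma_1x_2=x_2-\beta x_1$ with $|\beta|\le1$. So
\begin{align*}
V(2)\le\sup\E\big(|\psi_1|_*+|\psi_2|_*\big)\le3M/\sqrt\Delta\le3\sqrt2\,V(1)\,.
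\end{align*}
Thus $\oV(N)\le\oV(2N)\le2160\,NV(2)\le10^4NV(1)$ for every $N\ge1$.\qed

\subsection{Proof of Lemma \ref{lem:sim}}

The system stores its surplus of information as a vector $b$ and a positive definite matrix $D$. The error $e=b-\theta'$ will always have law $\normal(0,D^{-1})$, given $\theta'$ and the answers so far. Initially
\begin{align*}
b_0=\frac{\xi}{\sqrt{1-\lambda^2}}\,,\qquad D_0=\frac{1-\lambda^2}{\lambda^2}\,\id\,,\qquad e_0=\frac{\lambda^2}{\sqrt{1-\lambda^2}}\,\xi-\lambda\theta\,.
\end{align*}
A direct computation shows that $e_0\sim\normal(0,D_0^{-1})$ is independent of $\theta'$, and that
\begin{align}
\theta=\lambda\theta'-\frac{1-\lambda^2}{\lambda}\,e_0\,.\label{eq:split}
\end{align}
The system also draws in advance independent pairs $\omega_s=(\delta_s,\upsilon_s)$, for $s\le N$. Here $\delta_s$ is Bernoulli$(q)$, and $\upsilon_s$ is an independent uniform variable. Let $B=\sum_s\delta_s$.

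At step $s$, write the query as a finite convex combination $a=\sum_i\mu_ix^{(i)}$ of points $x^{(i)}\in\cX\cup-\cX$, chosen as a measurable function of $a$. The step has three parts. We omit the index $s$.

\smallskip
\emph{Refill.} As long as some $x$ among the $x^{(i)}$ has $x^\sT D^{-1}x>8\lambda^2$, consult the first such $x$. Then replace $D$ by $D+xx^\sT/(\lambda^2\Delta)$, and the product $Db$ by $Db+xo/(\lambda^2\Delta)$.

\smallskip
\emph{Answer.} Use $\upsilon$ to select $x=x^{(i)}$ with probability $\mu_i$. If $\delta=1$, consult $x$. With a fresh standard Gaussian $\zeta$, answer
\begin{align}
y'=\<a,b\>+\frac\delta q\big(o-\<x,b\>\big)+\sqrt{\Delta-S}\,\zeta\,,\label{eq:answer}
\end{align}
where
\begin{align*}
v=a-\frac\delta q\,x\,,\qquad S=v^\sT D^{-1}v+\frac{\delta\lambda^2\Delta}{q^2}\,.
\end{align*}

\emph{Update.} Replace $(b,D)$ by $(b_+,D_+)$, where
\begin{align*}
D_+=D+\frac{\delta\,xx^\sT}{\lambda^2\Delta}-\frac{aa^\sT}{\Delta}\,,\qquad D_+b_+=Db+\frac{\delta\,xo}{\lambda^2\Delta}-\frac{ay'}{\Delta}\,.
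\end{align*}

After the refill, convexity gives $a^\sT D^{-1}a\le8\lambda^2\le2/9$. Hence $D_+$ is positive definite. Moreover
\begin{align*}
S\le8\lambda^2(1+1/q)^2+\lambda^2\Delta/q^2\le(32+\Delta)/36\le\Delta\,,
\end{align*}
so the answer is well defined.

\begin{proof}[Proof of (a)]
Consider the potential
\begin{align*}
\Phi(D)=\Tr(D_0^{-1}D)-p-\log\det(D_0^{-1}D)\,.
\end{align*}
It is nonnegative and starts at $0$. Let $c=36/(35\Delta)$. Adding $xx^\sT/(\lambda^2\Delta)$ to $D$ raises the trace term by at most $1/((1-\lambda^2)\Delta)\le c$, and does not lower the determinant. In a refill it raises the log determinant by at least
\begin{align*}
\log(1+8/\Delta)\ge(\log9)/\Delta\ge2c\,.
\end{align*}
So each consultation in a refill lowers $\Phi$ by at least $c$, and each of the other $B$ consultations raises it by at most $c$. Subtracting $aa^\sT/\Delta$ does not raise the trace term, and lowers the log determinant by at most
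\begin{align*}
-\log(1-8\lambda^2/\Delta)\le\frac97\cdot\frac{8\lambda^2}{\Delta}=10\lambda^2c\,.
\end{align*}
Consequently the refills terminate, and use at most $B+10\lambda^2N\le B+qN/3$ ratings in total.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\cH_s$ be generated by $\theta'$, the whole sequence $\omega=(\omega_1,\dots,\omega_N)$, and $z_1',\dots,z_s'$. The query, the consulted arms and the matrices of step $s$ are all $\cH_{s-1}$-measurable. We show by induction that, after step $s$ and conditionally on $\cH_s$, the pair $(e_0,e)$ is jointly Gaussian and $e\sim\normal(0,D^{-1})$. This holds for $s=0$.

Condition on $\cH_{s-1}$. A consultation in a refill replaces $De$ by $De+x\nu/(\lambda^2\Delta)$, where $\nu$ is the fresh noise in \eqref{eq:o}. This vector is centered, and its covariance is the new $D$. The property is thus preserved by the refill.

Next, \eqref{eq:answer} and the update give
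\begin{align}
z'=\<v,e\>+\frac\delta q\,\nu+\sqrt{\Delta-S}\,\zeta\,,\qquad D_+e_+=u-\frac{az'}{\Delta}\,,\qquad u\equiv De+\frac{\delta\,x\nu}{\lambda^2\Delta}\,.\label{eq:z}
\end{align}
The variables $e_0,u,z'$ are jointly Gaussian. The last two are centered, with
\begin{align*}
\Var(z')=\Delta\,,\qquad\Cov(u,z')=v+\frac\delta q\,x=a\,,\qquad\Cov(u)=D+\frac{\delta\,xx^\sT}{\lambda^2\Delta}\,.
\end{align*}
So $D_+e_+$ is the residual of the regression of $u$ on $z'$. It is independent of $z'$ and has covariance $\Cov(u)-aa^\sT/\Delta=D_+$. This completes the induction.

We have also shown that $z_s'\sim\normal(0,\Delta)$ is independent of $\cH_{s-1}$. This proves (b). It proves in addition that $\cT\equiv(\theta',z_1',\dots,z_N')$ is independent of $\omega$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\Gamma_s=\Cov(e_0,e\,|\,\cH_{s-1})$, where $e$ is the error just after the refill of step $s$. By \eqref{eq:z}, $\Cov(e_0,z_s'\,|\,\cH_{s-1})=\Gamma_sv_s$. Successive Gaussian conditioning therefore gives
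\begin{align*}
\E(e_0\,|\,\cT,\omega)=\frac1\Delta\sum_{s=1}^N\Gamma_sv_s\,z_s'\,.
\end{align*}
Conditional covariances of Gaussian vectors depend only on the coefficients of the linear maps involved. Hence $\Gamma_s$ is a function of $a_1,\dots,a_s$ and $\omega_1,\dots,\omega_{s-1}$. The queries are functions of $\cT$, and $\cT$ is independent of $\omega$. So, given $(\cT,\omega_1,\dots,\omega_{s-1})$, both $\Gamma_s$ and $z_s'$ are fixed, while $v_s$ has mean $a_s-\sum_i\mu_ix^{(i)}=0$. It follows that $\E(e_0|\cT)=0$, and \eqref{eq:split} gives (c).
\end{proof}

\section{Proof of Theorem \ref{thm:ball}}\label{sec:p3}

\subsection{Upper bound on reward}

We use the second moment argument of \cite{DM13}. For $\cX=\Ball(\rho)$, \eqref{eq:post} gives $\E\norm{\hth_n}^2\le n\rho^2/\Delta$, and so $V(n)\le\rho^2\sqrt{n/\Delta}$. Further $w=\rho\,\E\norm\theta\ge\rho\sqrt{2p/\pi}$. For $\Delta\ge1$ we obtain $V(n)\le3\varphi(n)$, where in the present units
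\begin{align*}
\varphi(n)=\min\Big\{w,\ \frac{w^2}{p}\sqrt{\frac{n}{1+\Delta}}\Big\}\,.
\end{align*}
Hence $R_t^*\le tV(t)\le3t\varphi(t)$.

\subsection{Lower bound on reward}

\begin{lemma}\label{lem:walk}
Each arm played by \Walk$(n)$ has nonnegative expected reward, and the value of the search is at least $\varphi(n)/21$.
\end{lemma}

The part of the policy that uses $n$ ends at round $4n-2$. By time $t\ge2$, a part with $n\ge t/8$ has been completed. The lemma gives
\begin{align*}
R_t\ge\frac{n\varphi(n)}{21}\ge\frac{t\varphi(t)}{21\cdot8^{3/2}}\ge\frac{t\varphi(t)}{500}\,,
\end{align*}
which is the claim of the theorem.\qed

\subsection{Proof of Lemma \ref{lem:walk}}

Let $V_{\rm g}$ and $V_{\rm b}$ be the values of the guided and blind modes. Both have the form $\E h(\hth_n)$ and are nonnegative. In the guided mode, given $(\cF_{s-1},g_s)$, the variable whose sign is $\chi_s$ has law $\normal(0,1+\Delta)$. Its covariance with $\theta$ is $\Sigma_{s-1}x_s$. So $\chi_s$ is a fair sign, and
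\begin{align}
\E(\chi_s\theta\,|\,\cF_{s-1},g_s)=\beta\,\Sigma_{s-1}x_s\,,\qquad\beta\equiv\sqrt{\frac{2}{\pi(1+\Delta)}}\,.\label{eq:sign}
\end{align}
In particular the process $(G_s,x_s,\Sigma_s)_{s\le n}$ has the same law in both modes, and $G_s\sim\normal(0,s\id)$. In the blind mode the arms played are independent of $\theta$ and of the noise. Their expected reward is zero, and
\begin{align}
V_{\rm b}=\E h\big((\id-\Sigma_n)^{1/2}g\big)\,.\label{eq:blind}
\end{align}

From now on consider the guided mode. Let
\begin{align*}
m_s(u)=\E_g\,x(u+\sqrt{n-s}\,g)\,,\qquad J_s=\E\<m_s(G_s),\theta\>\,.
\end{align*}
Then $J_0=0$ and $J_n\le V_{\rm g}$. The expected reward of $x_s$ is $J_{s-1}$.

Fix $s$, set $k=n-s+1$, and condition on $\cF_{s-1}$. Let $f(g)=x(G_{s-1}+\sqrt k\,g)$, so that $x_s=f(g_s)$. Let $f=\sum_{j\ge0}f_j$ be its expansion into Hermite components of degree $j$. The linear component is $f_1(g)=H_sg$, with $H_s=\E_g[f(g)g^\sT]$. By Mehler's formula,
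\begin{align*}
m_s(G_{s-1}+\chi g)=\sum_{j\ge0}\chi^jk^{-j/2}f_j(g)\,,\qquad\chi=\pm1\,,
\end{align*}
and $f_0=m_{s-1}(G_{s-1})$. The even terms with $j\ge2$ do not contribute to $J_s$, because $g_s$ is independent of $(\cF_{s-1},\theta)$. For the odd terms we use \eqref{eq:sign} and the orthogonality of the components:
\begin{align*}
J_s-J_{s-1}=\beta\sum_{j\ {\rm odd}}k^{-j/2}\,\E\<f_j(g_s),\Sigma_{s-1}f_j(g_s)\>\ge\frac{\beta}{\sqrt n}\,\E\,\Tr(H_s^\sT\Sigma_{s-1}H_s)\,.
\end{align*}
The inequality holds because every term of the sum is nonnegative. Thus $J_s$ is nondecreasing, which proves the first claim. By Cauchy--Schwarz and $\Tr\,\Sigma_{s-1}\le p$, we further get
\begin{align}
J_s-J_{s-1}\ge\frac{\beta}{p\sqrt n}\,\big[\E\,\Tr(\Sigma_{s-1}H_s)\big]^2\,.\label{eq:J}
\end{align}

The vector $Z=G_{s-1}+\sqrt k\,g$ has law $\normal(0,n\id)$, and $\E(g|Z)=\sqrt k\,Z/n$. Hence
\begin{align*}
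\E\,\Tr H_s=\E\<x(Z),g\>=\frac{\sqrt k}{n}\,\E h(Z)=w\sqrt{k/n}\,.
\end{align*}
On the other hand, $(\id-\Sigma_{s-1})^2\preceq\id-\Sigma_n$, and the mean of a convex function of a centered Gaussian vector increases with its covariance. By \eqref{eq:blind},
\begin{align*}
\E\,\Tr\big((\id-\Sigma_{s-1})H_s\big)=\E\<f(g),(\id-\Sigma_{s-1})g\>\le\E h\big((\id-\Sigma_{s-1})g\big)\le V_{\rm b}\,.
\end{align*}
If $V_{\rm b}\le w/5$, then $\E\,\Tr(\Sigma_{s-1}H_s)\ge w/2$ whenever $k\ge n/2$. There are at least $n/2$ such steps, and \eqref{eq:J} gives $V_{\rm g}\ge\beta\sqrt n\,w^2/(8p)$. In all cases,
\begin{align*}
\frac{V_{\rm g}+V_{\rm b}}{2}\ge\min\Big\{\frac{w}{10},\ \frac{\beta\sqrt n\,w^2}{16p}\Big\}\ge\frac{\varphi(n)}{21}\,.
\end{align*}
This completes the proof.\qed

\appendix

\section{Two sets of arms}\label{app}

\subsection{Proof of Proposition \ref{prop:noise}}

We build $J\ge2$ locks, each of which needs a long series of ratings to open. We choose in turn $J$ large, an integer $k$ large, $\tau>0$ small, and $\Delta$ small. For $1\le j\le J$ let
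\begin{align*}
m_j=2(J+j)k\,,\qquad t_j=m_j+2k\,,\qquad\alpha_j=J^{2j}k^{-1/4}\,,\qquad T=t_J\le5Jk\,.
\end{align*}
The coordinates of $\theta$ are grouped into vectors $u_j\in\reals^k$ and $\xi_j\in\reals^{m_j}$, and scalars $e_{j,\chi}$ indexed by $\chi\in\{\pm1\}^k$. We describe the arms by their mean ratings. Lock $j$ has $2^k$ \emph{prizes} and $m_j+k$ \emph{keys}, given respectively by
\begin{align*}
\frac{\alpha_j}{\sqrt k}\<\chi,u_j\>+\frac12e_{j,\chi}\,,\qquad\qquad\tau\<a_\ell,\xi_j\>+\tau^2\<b_\ell,u_j\>\,.
\end{align*}
Here $1\le\ell\le m_j+k$, and $(a_\ell,b_\ell)=(1,\ell,\dots,\ell^{m_j+k-1})\in\reals^{m_j}\times\reals^k$ is a row of a Vandermonde matrix. These rows are linearly independent, and so are any $m_j$ of the vectors $a_\ell$. With our choice of parameters all arms lie in $\Ball(1)$.

A policy can play all the keys of lock $j$, at zero expected reward. As $\Delta\to0$ this determines $u_j$. Playing the prize indexed by the estimated signs of $u_j$ for $k$ more rounds shows that, for small $\Delta$,
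\begin{align}
R_{t_j}^*\ge\alpha_jk^{3/2}/2\qquad\mbox{for all }j\,.\label{eq:lock}
\end{align}

Now fix any policy, and let it also see the noiseless ratings. Call lock $i$ \emph{open} once more than $m_i$ distinct keys of it have been played, and \emph{closed} before. As $m_1+m_2>T$, at most one lock is open at time $T$. Choose $j$ such that lock $j$ is open at time $T$ with probability at most $1/J$. Up to time $t_j$ the locks $i>j$ are closed, and lock $j$ can be open only during the last $2k$ rounds.

We bound the expected reward of each round up to $t_j$. Keys contribute at most $1$, since $\tau$ is small. The variables $e_{i,\chi}$, listed in the order in which their prizes are first played, are independent standard Gaussians. They contribute at most $\sqrt{2\log(2T)}$. What remains is at most $\sum_i\alpha_i\E\norm{\hat u_i}$, where $\hat u_i$ is the posterior mean of $u_i$.

While lock $i$ is closed, the posterior precision of $u_i$ is $\id+P$, with
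\begin{align*}
P=\frac{4\alpha_i^2}{k}\sum_\chi\chi\chi^\sT+\tau^2M_b^\sT(M_aM_a^\sT)^{-1}M_b\,.
\end{align*}
The sum is over the distinct prizes of this lock played so far. The rows of $M_a$ and $M_b$ are the vectors $a_\ell$ and $b_\ell$ of its distinct keys played so far. For small $\tau$ we have $\Tr P\le4\alpha_i^2T+1$. Stop the policy just before it opens lock $i$. At that time $\E\norm{\hat u_i}^2=\E\,\Tr(\id-(\id+P)^{-1})\le4\alpha_i^2T+1$. Consequently
\begin{align*}
\alpha_i\,\E\big[\norm{\hat u_i};\ \mbox{closed}\big]\le\alpha_i(4\alpha_i^2T+1)^{1/2}=O_J(1)\,.
\end{align*}
By Cauchy--Schwarz, $\E[\norm{\hat u_i};\ \mbox{open}]\le\sqrt{k\,\P\{\mbox{open}\}}$. Summing over rounds,
\begin{align*}
R_{t_j}&\le O_J\big(k\sqrt{\log k}\big)+T\sqrt k\sum_{i<j}\alpha_i+2k\alpha_j\sqrt{k/J}\\
&\le\alpha_jk^{3/2}\Big(o(1)+\frac{10}{J}+\frac{2}{\sqrt J}\Big)
\end{align*}
as $k\to\infty$. Comparing with \eqref{eq:lock} proves the proposition.\qed

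\subsection{Proof of Proposition \ref{prop:linear}}

Let $p=Ln$ and $\alpha=p^{-1/4}$. The arms are the $p$ coordinate vectors and the points of the cube $\{\pm\alpha/\sqrt p\}^p$. Rating each coordinate once and naming the best cube point gives $V(p)\ge p^{1/4}/\sqrt\pi$.

Consider an $n$-step search, and help it by revealing $\theta_i$ whenever it plays the $i$th coordinate vector. Let $A$ be the final set of revealed coordinates. The posterior precision of the remaining ones is $\id+P$, where $P\succeq0$ has diagonal entries at most $n\alpha^2/p$. Hence
\begin{align*}
\E\norm{\hth_n}^2=\E\,\Tr(\id-\Sigma_n)\le\min\{n,\ \E|A|+n\alpha^2\}\,.
\end{align*}
Just before a coordinate is revealed, its conditional variance is at least $(1+n\alpha^2/p)^{-1}$. So $\E\norm{\theta_A}^2\ge\E|A|-n\alpha^2$. It follows that the part of $\hth_n$ outside $A$ has mean squared norm at most $2n\alpha^2$. By Cauchy--Schwarz on $A$ and on its complement, $\E\norm{\hth_n}_1\le n+\alpha\sqrt{2np}$. Therefore
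\begin{align*}
\E h(\hth_n)\le\E\norm{\hth_n}_\infty+\frac{\alpha}{\sqrt p}\,\E\norm{\hth_n}_1\le\sqrt{2\log(2p)}+\frac{p^{1/4}}{L}+\sqrt2\,.
\end{align*}
This bounds $V(n)$. Since $1/\sqrt\pi>1/2$, the claim holds for large $n$.\qed

\begin{thebibliography}{RHJR23}

\bibitem[ALST14]{ALST14}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari.
Online linear optimization via smoothing.
In {\em COLT}, 2014.

\bibitem[AYPS11]{AYPS11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In {\em NIPS}, 2011.

\bibitem[BSS12]{BSS12}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
{\em SIAM J. Comput.}, 41(6), 2012.

\bibitem[CK06]{CK06}
M.~Chrobak and C.~Kenyon-Mathieu.
Competitiveness via doubling.
{\em SIGACT News}, 37(4), 2006.

\bibitem[CMP16]{CMP16}
M.~B. Cohen, C.~Musco, and J.~Pachocki.
Online row sampling.
In {\em APPROX/RANDOM}, 2016.

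\bibitem[DHK08]{DHK08}
V.~Dani, T.~P. Hayes, and S.~M. Kakade.
Stochastic linear optimization under bandit feedback.
In {\em COLT}, 2008.

\bibitem[DLL11]{DLL11}
M.~Dud\'{\i}k, J.~Langford, and L.~Li.
Doubly robust policy evaluation and learning.
In {\em ICML}, 2011.

\bibitem[DM13]{DM13}
Y.~Deshpande and A.~Montanari.
Linear bandits in high dimension and recommendation systems.
{\sf arXiv:1301.1722}, 2013.

\bibitem[FP10]{FP10}
P.~I. Frazier and W.~B. Powell.
Paradoxes in learning and the marginal value of information.
{\em Decision Analysis}, 7(4), 2010.

\bibitem[GK11]{GK11}
D.~Golovin and A.~Krause.
Adaptive submodularity: theory and applications in active learning and stochastic optimization.
{\em J. Artificial Intelligence Res.}, 42, 2011.

\bibitem[GKN09]{GKN09}
A.~Goel, S.~Khanna, and B.~Null.
The ratio index for budgeted learning, with applications.
In {\em SODA}, 2009.

\bibitem[GM07]{GM07}
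S.~Guha and K.~Munagala.
Approximation algorithms for budgeted learning problems.
In {\em STOC}, 2007.

\bibitem[HT74]{HT74}
O.~H. Hansen and E.~N. Torgersen.
Comparison of linear normal experiments.
{\em Ann. Statist.}, 2(2), 1974.

\bibitem[MXJ26]{MXJ26}
A.~Maiti, Y.~Xu, and K.~Jamieson.
On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits.
{\sf arXiv:2605.15663}, 2026.

\bibitem[RHJR23]{RHJR23}
N.~Rajaraman, Y.~Han, J.~Jiao, and K.~Ramchandran.
Statistical complexity and optimal algorithms for non-linear ridge bandits.
{\sf arXiv:2302.06025}, 2023.

\bibitem[RS84]{RS84}
R.~Radner and J.~E. Stiglitz.
A nonconcavity in the value of information.
In {\em Bayesian Models in Economic Theory}. Elsevier, 1984.

\bibitem[RSS12]{RSS12}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and randomize: from value to algorithms.
In {\em NIPS}, 2012.

\bibitem[RT10]{RT10}
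P.~Rusmevichientong and J.~N. Tsitsiklis.
Linearly parameterized bandits.
{\em Math. Oper. Res.}, 35(2), 2010.

\bibitem[RV14]{RV14}
D.~Russo and B.~Van Roy.
Learning to optimize via posterior sampling.
{\em Math. Oper. Res.}, 39(4), 2014.

\bibitem[SKKS10]{SKKS10}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: no regret and experimental design.
In {\em ICML}, 2010.

\bibitem[SZB26]{SZB26}
P.~Singhvi, Y.~Zou, and A.~Bhattacharjee.
Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits.
{\sf arXiv:2609.28718}, 2026.

\bibitem[ZDV26]{ZDV26}
Y.~Zhu, J.~C. Duchi, and B.~Van Roy.
Prior diffusiveness and regret in the linear-Gaussian bandit.
{\sf arXiv:2601.02022}, 2026.

\end{thebibliography}

\end{document}
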